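# A BARRIER TO FIRST-ORDER ACCURACY IN A SINGULAR CONTROL PROBLEM WITH DURABILITY AND HABIT FORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hindy, Huang, and Zhu (1993) approximate a consumption and investment problem by Markov chains on a grid of mesh $h$, and give no rate of convergence. We show that smooth data do not make their scheme first-order accurate. For interest rates slightly below the discount rate and small positive risk premia, we construct a $C^1$-open set of smooth felicities, some of them real analytic, that satisfy all of their assumptions and whose value functions are not $C^{1,\alpha}$ for any $\alpha>1/4$. For these felicities, every first-order consistent Markov chain scheme with a bounded stencil has error at least $ch^{5/8}$, whatever its boundary conditions. Conversely, for bounded Lipschitz felicities that satisfy their assumptions, their scheme with its cutoffs removed has error $O(h^{1/2})$ on compact sets, uniformly over bounded risk premia. Our examples show that $1/2$ is the best exponent in such a uniform estimate, even for one fixed analytic felicity.

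## 1 Introduction

Hindy, Huang, and Zhu (1993), henceforth HHZ, consider an investor whose felicity $u(y,z)$ depends on two weighted averages of past consumption. They approximate the value function $J$ by the values $J^h$ of controlled Markov chains. Their work leaves two questions open. One is whether $J$ is twice continuously differentiable, as their verification theorem requires. The other is how fast $J^h$ converges. The scheme is consistent to first order, so one might expect an error of order $h$ when $u$ is smooth.

In section 3, we answer the first question negatively. When the interest rate is slightly below the discount rate and the risk premium is small and positive, there is an open set of smooth felicities for which the second differences of $J$ at step $s$ are at least $cs^{5/4}$ along a whole surface. In sections 4 and 5, we deduce that the numerical error is at least $ch^{5/8}$. We also prove an upper bound of order $h^{1/2}$ for the scheme without cutoffs, and show that it is attained when the risk premium is allowed to shrink with $h$. For a fixed positive premium we do not close the gap between $1/2$ and $5/8$.

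The mechanism is as follows. While the investor abstains, $(y,z)$ moves along a fixed curve, so market noise does not smooth $J$ across such curves. We arrange that a large purchase, or gulp, first becomes optimal on one of them, at an intermediate marginal value of wealth. At distance $n$ beyond that curve, the gulp gains an amount of order $n$ during a time window of length $n^{1/2}$. Brownian motion hits a prescribed level within such a window with probability of order $n^{1/4}$. The opportunity is therefore worth at least $cn^{5/4}$. A Markov chain strays from the curve by $h^{1/2}$, which gives $h^{5/8}$.

The main task is to produce this configuration with an increasing felicity that is concave in each variable. We use a feature of the HHZ model: because the two averages decay at different rates, there is a felicity that is strictly concave in each variable and whose lifetime integral does not depend on the consumption plan.

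The known regularity results for singular control point the other way. Soner and Shreve (1989) prove $C^2$ regularity for a convex problem. Chen and Qian (2026) prove $C^{2,\alpha}$ regularity for a class of concave value functions under uniform ellipticity. Without convexity, De Angelis, Ferrari, and Moriarty (2015) find optimal jumps and a failure of second-order smooth fit at the free boundary. The singularity found here lies inside the abstinence region.

Convergence of Markov chain methods, without rates, is treated by Kushner and Dupuis (1992) and, for singular portfolio problems, by Budhiraja and Ross (2007). Krylov (2005) proves the rate $h^{1/2}$ for Bellman equations with bounded Lipschitz coefficients and no gradient constraint; see also Barles and Jakobsen (2002). Our upper bound adapts his method of shaking the coefficients and treating the equation and the scheme symmetrically. That numerical diffusion turns a singularity into a lower bound is also a classical idea; see Tang and Teng (1995), Krylov (2005), and Cho and Kim (2026). Those examples use nonsmooth data. The new elements here are a singularity that arises stably from analytic data in the presence of Brownian noise, and the exponents $5/4$ and $5/8$.

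## 2 Statement of the Control Problem

### 2.1 Market and Preferences

Fix $0<\lambda<1<\beta$, positive constants $\delta,r,\sigma$, and $\mu\ge r$. Put $\theta=(\mu-r)/\sigma$. HHZ assume $\theta>0$; we use $\theta=0$ as a tool. Let $C$ be cumulative consumption, $\pi$ the amount held in the stock, and $B$ a Brownian motion. The state $x=(W,y,z)$ follows

$$dW=(rW+(\mu-r)\pi)\,ds+\sigma\pi\,dB-dC,\quad dy=-\lambda y\,ds+\lambda\,dC,\quad dz=-\beta z\,ds+\beta\,dC .$$

The value $J(x)$ is the supremum of $E\int_0^\infty e^{-\delta s}u(y_s,z_s)\,ds$ subject to $W\ge0$. We write $\Psi=J(0,\cdot,\cdot)$. Our felicities are bounded, so it suffices to consider bounded plans $C$. Bellman's equation is

$$\max\Big\{\sup_\pi L^\pi J-\delta J+u,\ \mathcal SJ\Big\}=0,$$

where

$$L^\pi=\tfrac12\sigma^2\pi^2\partial_W^2+(rW+(\mu-r)\pi)\partial_W-\lambda y\partial_y-\beta z\partial_z,\qquad \mathcal S=\lambda\partial_y+\beta\partial_z-\partial_W .$$

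Let $\mathcal U$ be the set of $u\in C^\infty([0,\infty)^2)$ such that:

- $u(0,0)=0$;
- $u$ is strictly increasing and concave in each variable separately;
- $(1+y)^i(1+z)^j\partial_y^i\partial_z^ju$ is bounded for $i+j\le2$.

Every $u\in\mathcal U$ satisfies the assumptions of HHZ (§2.3). Of their results we use only the dynamic programming principle. The letters $c$ and $K$ denote positive constants that may change from line to line.

### 2.2 The Dual Problem

Put $a=y/\lambda$, $b=z/\beta$, $q=(a,b)$, $\gamma=(1,1)$, and $\xi=a-b$. Consumption moves $q$ in the direction $\gamma$, and $\xi$ is absolutely continuous, with

$$\xi'=\beta b-\lambda a=(\beta-\lambda)b-\lambda\xi. \tag{1}$$

In particular, the cone $\{a\ge b\}$ is invariant. We regard $u$ as a function of $q$ when convenient.

Let $p_s=p\exp\{(\delta-r-\theta^2/2)s-\theta B_s\}$. The market is complete, so a plan can be financed if and only if its cost $E\int e^{-\delta s}(p_s/p)\,dC_s$ is at most $W$. This is the approach of Cox and Huang (1989), applied to preferences of this kind by Bank and Riedel (2001). Define

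$$V(p,q)=\sup_C E\Big[\int_0^\infty e^{-\delta s}u(q_s)\,ds-\int_{[0,\infty)}e^{-\delta s}p_s\,dC_s\Big].$$

The function $s\mapsto V(p,q+s\gamma)-ps$ is nonincreasing. Under abstinence, the discounted generator of $(p,q)$ is

$$\mathcal G=\tfrac12\theta^2p^2\partial_p^2+(\delta-r)p\partial_p-\lambda a\partial_a-\beta b\partial_b-\delta .$$

A function $F$ is *semiconvex* if it is locally convex after adding a multiple of $|\cdot|^2$. It then has subgradients $j$, with $F(x')\ge F(x)+j\cdot(x'-x)-K|x'-x|^2$ locally. The property is preserved by smooth changes of coordinates.

**Lemma 1** *Let $u\in\mathcal U$. Then $J$ is increasing, concave in $W$, and semiconvex for $W>0$. The function $V$ is semiconvex, and is convex and nonincreasing in $p$. For $W>0$,*

$$J(W,q)=\inf_{p>0}\,[V(p,q)+pW]. \tag{2}$$

*Replacing $\theta$ by $0$ changes $J$ and $V$ by at most $K\theta\sup u$.*

**Proof.** Monotonicity is clear. Given two plans, wait a short time $s$ and start one or the other according to the sign of $B_s+\theta s$. This costs $e^{-rs}$ times the average cost, and its utility tends to the average utility as $s\downarrow0$. Hence $J$ is concave in $W$. This argument needs only that $u$ be bounded and Lipschitz. Since $V=\sup_W[J-pW]$, (2) follows.

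Each plan's payoff in $V$ is affine in $p$ and has a uniformly bounded Hessian. Likewise, $J$ is the supremum of the utilities of $WC$ over plans $C$ of cost at most one. By the weighted bounds on $u$, these have uniformly bounded Hessians in $(W,q)$ when $W\ge c$. This proves semiconvexity.

The problem with $\theta=0$ is obtained by computing expected utility under the risk-neutral measure. On the information available at time $s$, the two measures differ by at most $\theta\sqrt s$ in total variation. This gives the last assertion. ∎

## 3 Analysis of the Value Function

**Theorem 1 (Loss of Smoothness)** *Fix $\lambda,\beta,\delta,\sigma$. For every $r<\delta$ sufficiently close to $\delta$, there are $u_0\in\mathcal U$ and $\rho,\theta_0>0$ such that the following holds for every $u$ in*

$$\mathcal O=\{u\in\mathcal U:\|u-u_0\|_{C^1}<\rho\}.$$

*(i) If $0<\theta\le\theta_0$, there is an open piece of a surface $z=\mathrm{const}\cdot y^{\beta/\lambda}$ in $(0,\infty)^3$ on which, for small $s>0$,*

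$$J(W,y,z+s)+J(W,y,z-s)-2J(W,y,z)\ge cs^{5/4}.$$

*Thus $J$ is not $C^{1,\alpha}$ near these points for any $\alpha>1/4$.*

*(ii) If $\theta=0$, then $J$ fails to be differentiable at some point of $(0,\infty)^3$.*

*The set $\mathcal O$ contains felicities that are real analytic on $(0,\infty)^2$.*

The norm is the largest of the suprema of a function and of its derivatives in $a$ and $b$. Part (i) also shows that the assumptions of HHZ do not make $J$ concave in $z$, although the proof of their theorem 1 asserts this.

The proof occupies the rest of the section. We choose small parameters in the order $\eta_+,d,\eta_-,\tau,\varepsilon$, and then $\rho,\theta_0$. We set $r=\delta-\varepsilon\lambda$ and use coordinates $(v,t,\eta)$ given by

$$p=e^{\varepsilon X},\quad X=v+\lambda t,\qquad a=\tau e^{-\lambda t},\qquad b=\tau\eta e^{-\beta t}.$$

Under abstinence, $\eta$ is constant and $t$ increases at unit speed. The coordinate $v$ is a Brownian motion with constant drift and volatility $\theta/\varepsilon$, and is constant when $\theta=0$. We call a level set of $\eta$ a *sheet*.

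### 3.1 A Choice Between Two Gulps

We first describe a limiting problem in which the investor chooses between a small early gulp and a large late one. Put

$$t_2=\lambda^{-1}\log2,\qquad t_*=t_2/2,\qquad S=1+e^{2\delta t_2}.$$

For small $d\ge0$, define $\zeta_2<\zeta_1=3-d$ by $\zeta_1+(2S-1)\zeta_2=S(3+\log2)$. Let

$$\Pi(\bar b,\zeta)=1_{\{\bar b\ge1\}}(\zeta_1-\zeta)_++(2S-1)1_{\{\bar b\ge S\}}(\zeta_2-\zeta)_+ .$$

This will be the reward for raising $b$ to $\bar b$ when $\xi=\tau\zeta$. With $\zeta(t,\eta)=e^{-\lambda t}-\eta e^{-\beta t}$, set

$$R(v,t,\eta)=e^{-\delta t}\max_{\bar b\ge1/2}\big[\Pi(\bar b,\zeta(t,\eta))-X\bar b\big],\qquad R^*(v,t,\eta)=\max\Big\{0,\sup_{t'\ge t}R(v,t',\eta)\Big\}.$$

Write $w=e^{-\lambda t}$ and $k(w)=w-1-\log w\ge0$. For $X>0$ we have $R=e^{-\delta t}\max\{-X/2,\ g_1,\ Sg_2\}$, where

$$g_1=2-v-d-k(w)+\eta w^{\beta/\lambda},\qquad g_2=2-v-k(2w)+2\eta w^{\beta/\lambda}.$$

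Fix $0<v_*<\min\{1/2,k(\sqrt2)\}$ and consider the box

$$D=\{|v-2|\le v_*,\ |t|\le t_*,\ \eta_-\le\eta\le\eta_+\}.$$

On $D$ we have $X>1$.

**Lemma 2** *One can choose $d>0$, $0<\eta_-<\eta_+$, $v_1\in(2,2+v_*)$, and $\kappa>0$ so that $b<\lambda a/\beta$ on $D$ and*

*(a) $R^*\ge R+4\kappa$ on the five faces of $D$ other than $\eta=\eta_+$;*

*(b) $R^*(v_1,0,\eta_+)\ge R^*(v_1,t_*,\eta_+)+4\kappa$.*

**Proof.** First take $\eta=d=0$. On the rectangle in $(v,t)$ we have $g_2<0$, while the choice $t'=t_2$ gives $R^*\ge Se^{-\delta t_2}(2-v)_+$. Since $Se^{-\delta t_2}>e^{\delta t_*}$, it follows that $R<R^*$ except at $(v,t)=(2,0)$. By continuity, the strict inequality holds on the four side faces for small $\eta_+$ and $d$.

Fix $\vartheta\in(2^{1-\beta/\lambda},1)$ and put $v_1=2+\vartheta\eta_+$. At $v=v_1$ and $\eta=\eta_+$,

$$g_2=-k(2w)+\eta_+(2w^{\beta/\lambda}-\vartheta).$$

The second term is negative near $w=1/2$, and $k(2w)$ is bounded away from zero elsewhere. So, for small $\eta_+$, both $g_2$ and $g_1$ are negative for all $t\ge t_*$, and $R^*(v_1,t_*,\eta_+)=0$. At $t=0$ we have $g_1=(1-\vartheta)\eta_+-d$, which is positive for small $d$. This gives (b).

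With $d>0$, the inequality $R<R^*$ holds on the whole rectangle at $\eta=0$. It therefore holds at some small $\eta_->0$. ∎

Next we produce $\Pi$ from a smooth running reward. Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\tau,\infty)$. Let $j$ be smooth and bounded, with $0\le j(b)\le b$, and $j(b)=b$ for $b\le\bar S:=S+2$. Define

$$\varphi(a,b)=\frac{\beta-\lambda}{\tau}\,j(b)\Big[H(b-1)H(\zeta_1-\xi/\tau)+(2S-1)H(b-S)H(\zeta_2-\xi/\tau)\Big].$$

Then $0\le\varphi\le K/\tau$ and $\varphi_a\le0$. Also, $\varphi=0$ if $b\le1$ or $\xi\ge3\tau$. For a deterministic plan starting from a point of $D$, put

$$I(C)=\int_0^\infty e^{-\delta s}\varphi(q_s)\,ds-\int_{[0,\infty)}e^{-\delta s}(X+\lambda s)\,dC_s .$$

**Lemma 3** *The following hold uniformly on $D$ as $\tau\downarrow0$. Every plan has $e^{-\delta t}I\le R^*+o(1)$. Every plan that raises $b$ to at least $1/2$ at once has $e^{-\delta t}I\le R+o(1)$. Some plan with at most one purchase, made within a fixed time and keeping $q$ in $[0,\bar S]^2$, has $e^{-\delta t}I\ge R^*-o(1)$.*

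**Proof.** If $b_T\ge1/2$, then (1) gives $\xi_{T+s}\ge(e^{-\lambda s}-e^{-\beta s})/2$. Hence $\varphi(q)$ vanishes on $(T+K\tau,T+T_\tau)$, where $T_\tau\to\infty$. Rewards thus come in widely separated episodes, each of length at most $K\tau$ and of bounded worth.

Let $T$ be the first time that $b\ge1/2$. If there is none, then $I\le0$. Otherwise, all episodes after $[T,T+K\tau]$ together contribute $o(1)$. Let $\bar b$ be the smaller of $S$ and the supremum of $b$ on this interval. On the interval, (1) gives

$$\varphi\le-\tau^{-1}\Pi_\zeta(\bar b,\xi/\tau)\,(\xi'+\lambda\xi).$$

So the episode yields at most $e^{-\delta T}\Pi(\bar b,\xi_T/\tau)+o(1)$. Earlier consumption can only raise $\xi_T$, so $\xi_T/\tau\ge\zeta(t+T,\eta)$.

Since $e^{-(\delta+\beta)s}(X+\lambda s)$ is decreasing, the cheapest way to reach a given level of $b$ at a given time is a single purchase at that time. The cost is therefore at least $e^{-\delta T}(X+\lambda T)\bar b-o(1)$. Hence $e^{-\delta t}I\le R(v,t+T,\eta)+o(1)$, which proves both upper bounds.

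If $R^*=0$, abstain forever. Otherwise the supremum in $R^*$ is attained at a bounded time, with $\bar b\in\{1,S\}$. At that time raise $b$ to $\bar b+\sqrt\tau$. Then $b$ stays above $\bar b+\tau$ until $\xi$ reaches $3\tau$, and (1) shows that the reward is at least $\Pi-o(1)$. ∎

Fix $\tau$ so that these errors are below $\kappa/4$ and $a,b<1/4$ on $D$.

### 3.2 The Felicity Function

For a smooth function $\Phi$, put $N=\delta\Phi(\xi)-\Phi'(\xi)(\beta b-\lambda a)$. By (1), every bounded plan satisfies

$$\int_0^\infty e^{-\delta s}N(q_s)\,ds=\Phi(\xi_0). \tag{3}$$

Adding $N$ to the felicity therefore changes no decision. It does change concavity. For $\Phi=-\xi^2/2$ we get $N_{aa}=-(\delta+2\lambda)$ and $N_{bb}=-(\delta+2\beta)$.

Let $\Phi_1$ be smooth and concave, equal to $-\xi^2/2$ for $|\xi|\le\bar S+2$, and affine for large $|\xi|$. Let $N_1$ be the corresponding function. Then $|N_1|\le K(1+a+b)$. Using $\Phi_1''\le0$ and $\beta b-\lambda a\ge-\lambda\xi$, we also get $\partial_aN_1\ge-K$. Choose $K_0$ so that $\varphi+K_0N_1$ is concave in each variable on $[0,\bar S+2]^2$.

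From now on, $\Phi=\xi/2+\varepsilon K_0\Phi_1$ and $N$ is the corresponding function. Put

$$u^\natural=(\delta+\beta)b+\varepsilon\varphi+N=\tfrac{\delta+\lambda}2a+\tfrac{\delta+\beta}2b+\varepsilon(\varphi+K_0N_1).$$

Choose a smooth increasing function $\ell$ with $\ell(s)=s$ on $[0,\bar S]$, with $\ell''<0$ beyond $\bar S$, and of the form $c_1-c_2e^{-s}$ for large $s$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\bar S+1]$ and to $0$ beyond $\bar S+2$. Define

$$u_0=\tfrac{\delta+\lambda}2\ell(a)+\tfrac{\delta+\beta}2\ell(b)+\varepsilon\chi(a)\chi(b)(\varphi+K_0N_1).$$

For small $\varepsilon$ we have $u_0\in\mathcal U$. Indeed, $\ell'$ is bounded below on the support of the last term. That term is concave in $a$ for $a\le\bar S+1$, and its second derivative is dominated by the $\ell''$ term for $\bar S+1\le a\le\bar S+2$. The same holds in $b$.

For small $\varepsilon$ we also have

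$$u_0=u^\natural\ \text{ on }[0,\bar S]^2,\qquad u_0\le u^\natural\ \text{ and }\ \partial_a(u_0-N)\le0\ \text{ on }\{a\ge b\}. \tag{4}$$

For $a\le\bar S+1$, the inequalities follow from $\ell(s)\le s$, $\ell'\le1$, and $\varphi_a\le0$. For larger $a$, they follow from $a-\ell(a)\ge ca$, $1-\ell'(a)\ge c$, and the bounds on $N_1$.

Near $D$, define the value of an immediate gulp by

$$M(p,q)=V\big(p,q+(\tfrac12-b)\gamma\big)-p(\tfrac12-b)\le V(p,q).$$

The function $M$ is semiconvex, is convex in $p$, and satisfies $\partial_\gamma M=p$. Put $\hat V=e^{-\delta t}(V-b-\Phi(\xi))/\varepsilon$, and define $\hat M$ in the same way.

Suppose that $\theta=0$. By (3), the payoff of a plan under $u^\natural$ is

$$b+\Phi(\xi)+\varepsilon\Big[\int e^{-\delta s}\varphi\,ds-\int e^{-\delta s}\,\frac{e^{\varepsilon(X+\lambda s)}-1}{\varepsilon}\,dC_s\Big].$$

The bracket is at most $I(C)$. As $\varepsilon\downarrow0$, it tends to $I(C)$ uniformly over the single-purchase plans of lemma 3. Together with (4), this gives, for $u=u_0$ and every small $\varepsilon$,

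$$|\hat V-R^*|\le\kappa,\qquad \hat M\le R+\kappa\qquad\text{on }D, \tag{5}$$

even with $\kappa/2$ in place of $\kappa$. Fix such an $\varepsilon$. By lemma 1, (5) holds for all $u\in\mathcal O$ and $0\le\theta\le\theta_0$ when $\rho$ and $\theta_0$ are small.

Put $f=u-N$ and $\kappa_0=\varepsilon(r+\beta-\lambda)$, and require $(3+\beta/\delta)\rho<\kappa_0$. By (4) and $X>1$,

$$f_a\le\rho\ \text{ on }\{a\ge b\},\qquad f_b\le\delta+\beta+\rho\ \text{ on }\{b\le1,\ b\le a\le2\}, \tag{6}$$

$$(r+\beta)p\ge\delta+\beta+\kappa_0\quad\text{near }D. \tag{7}$$

By (3), $U=V-\Phi(\xi)$ is the dual value for the felicity $f$. Using the same plan from two initial points gives

$$U_a\le\rho/\delta\quad\text{on }\{a\ge b\}. \tag{8}$$

### 3.3 The First Sheet on Which a Gulp Is Optimal

We first show that small purchases are of no use near $D$.

**Lemma 4** *Near any point of $D$ at which $V>M$, the process*

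$$Z_s=e^{-\delta s}V(p_s,q^0_s)+\int_0^se^{-\delta s'}u(q^0_{s'})\,ds'$$

*is a martingale, where $q^0$ is the path under abstinence. Hence $\mathcal GV+u=0$ there, classically on each sheet.*

**Proof.** By dynamic programming, $Z$ is a supermartingale. Take a small neighborhood on which $V-M\ge c$, and start from any of its points. Let $\varsigma$ be the exit time of $(p_s,q^0_s)$, capped at $\beta^{-1}\log2$. Given a plan, let $T$ be the smaller of $\varsigma$ and the first time that $b\ge1/2$. Put $\Delta_s=b_s-b_s^0$. For $s\le T$,

$$0\le a_s-a_s^0\le2\Delta_s,\qquad 0\le\xi_s-\xi^0_s\le\beta\int_0^s\Delta_{s'}\,ds'.$$

Integration by parts gives

$$E\int_{[0,T]}e^{-\delta s}p_s\,dC_s=E\Big[e^{-\delta T}p_T\Delta_T+(r+\beta)\int_0^Te^{-\delta s}p_s\Delta_s\,ds\Big].$$

By (6), $f(q_s)-f(q_s^0)\le(\delta+\beta+3\rho)\Delta_s$ for $s<T$. By (8),

$$U(p_T,q_T)\le U(p_T,q_T^0+\Delta_T\gamma)+\frac{\beta\rho}\delta\int_0^T\Delta_s\,ds .$$

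By (7) and the choice of $\rho$, the integrals of $\Delta$ make a nonpositive total contribution to the payoff. Adding back $\Phi$, we find that the payoff of the plan is at most

$$E\Big[\int_0^Te^{-\delta s}u(q_s^0)\,ds+e^{-\delta T}\big(V(p_T,q^0_T+\Delta_T\gamma)-p_T\Delta_T\big)\Big].$$

The last parenthesis is at most $V(p_T,q_T^0)$, and is at most $M(p_T,q^0_T)$ when $T<\varsigma$. So the payoff is at most $EZ_T-cP(T<\varsigma)$.

Along a maximizing sequence of plans we must have $P(T<\varsigma)\to0$, and hence $Z_0\le EZ_\varsigma$. This proves the martingale property. On small rectangles of a sheet, $V$ therefore equals the solution of a linear parabolic Dirichlet problem. When $\theta=0$, it solves an ordinary differential equation in $t$. ∎

**Proposition 1** *For small $\rho$ and $\theta_0$, we have $V>M$ on the five faces in lemma 2(a), and $V=M$ somewhere in $D$.*

**Proof.** The first assertion follows from (5) and lemma 2(a). Suppose that $V>M$ throughout $D$. Start at $(v_1,0,\eta_+)$ and abstain until the path leaves the rectangle. On $D$ we have $\mathcal G(b+\Phi(\xi))+u_0=0$. So lemma 4 shows that the initial value of $\hat V$ and its expected value at exit differ by $O(\rho/\varepsilon)$. As $\theta\downarrow0$, the exit point tends in probability to $(v_1,t_*,\eta_+)$. For small $\rho$ and $\theta_0$, this contradicts (5) and lemma 2(b). ∎

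Let $\eta_0>\eta_-$ be the least value of $\eta$ at which $V=M$ somewhere in $D$. Let $(v_0,t_0,\eta_0)$ be such a point with $t_0$ least, and write it also as $(p_0,q_0)$. The point $(v_0,t_0)$ is interior to the rectangle.

Put $n=\eta-\eta_0$. This is a function of $(y,z)$ with $L^\pi n=0$. Since $b<\lambda a/\beta$ on $D$, we have $\partial_\gamma n>0$ there. By lemma 4 and continuity, $\mathcal GV+u=0$ on the open rectangle of every sheet with $\eta_-\le\eta\le\eta_0$.

### 3.4 The Singularity

**Proposition 2** *There is a point $\bar x\in(0,\infty)^3$ at which $n=0$ and $n_y/n_z$ is irrational, and there are smooth functions $\tilde J$, $\tilde\pi\ge0$, and $m$ near $\bar x$, with $\tilde J(\bar x)=J(\bar x)$ and $m(\bar x)=0$, such that*

$$J\ge\tilde J+c\,n_+^\nu-K(n^2+m^2),\qquad L^{\tilde\pi}\tilde J-\delta\tilde J+u=O(n^2). \tag{9}$$

*If $\theta>0$, then $\nu=5/4$, $m=0$, $\tilde\pi$ maximizes $L^\pi\tilde J$, and $J=\tilde J$ where $n=0$. If $\theta=0$, then $\nu=1$, $\tilde\pi=0$, and $L^0m=0$.*

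**Proof.** We use the following identity in both cases. Let $\mathcal GF+u=0$ and $\omega=p-\partial_\gamma F$. Differentiating along $\gamma$, and using $\mathcal Gp=-rp$ and $\mathcal G\Phi=-N$, gives

$$(\mathcal G-\beta)\omega=-(r+\beta)p+(\beta-\lambda)\partial_a(F-\Phi)+f_a+f_b. \tag{10}$$

If $\partial_a(F-\Phi)\le\rho/\delta$, then (6) and (7) show that the right side is at most a negative constant on $D$.

*(i) The case $\theta>0$.* Let $V^0(v,t)$ be the restriction of $V$ to the sheet $n=0$. Let $V^1(v,t)$ be the left derivative of $V$ in $\eta$ there, which exists by semiconvexity. The left difference quotients are bounded and solve linear parabolic equations. By interior estimates, $V^0$ and $V^1$ are smooth and $\mathcal GV^1+u_\eta=0$. Thus $\tilde V=V^0+nV^1$ satisfies, on compact subrectangles and for small $|n|$,

$$\mathcal G\tilde V+u=O(n^2),\qquad V\ge\tilde V-Kn^2. \tag{11}$$

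On the sheet, $\nabla\tilde V$ is a subgradient of $V$. Indeed, the left derivative is attained by some subgradient, and the tangential components of any subgradient are those of $\nabla V^0$. It follows that $\partial_a(\tilde V-\Phi)\le\rho/\delta$ and $\omega=p-\partial_\gamma\tilde V\ge0$ on the sheet.

By (11), identity (10) holds on the sheet with $F=\tilde V$. The operator $\mathcal G$ is tangential to the sheet, so at a zero of $\omega$ the left side of (10) would be nonnegative. Hence $\omega>0$.

Take a subgradient of $M$ at $(p_0,q_0)$. Since $M\le V$ with equality at that point, its tangential components agree with those of $\nabla\tilde V$. Its component along $\gamma$ is $p_0$, which exceeds $\partial_\gamma\tilde V$. As $\partial_\gamma n>0$, there is $\kappa_1>0$ such that, near the point,

$$V\ge M\ge\tilde V+\kappa_1n-K\big(|v-v_0|^2+|t-t_0|^2+n^2\big).$$

For small $n>0$, we therefore have $V-\tilde V\ge\kappa_1n/2$ on the segment

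$$\{v=v_0,\ t_0\le t\le t_0+c\sqrt n\}$$

of the sheet at level $n$.

Start on that sheet, with $(v,t)$ in a compact subset of the open rectangle on which $t<t_0$. Abstain until the path hits the segment or leaves a fixed, larger compact subrectangle that has $(v_0,t_0)$ in its interior. The density of the killed Brownian motion at $t=t_0$ is bounded below near $v_0$. So, with probability at least $cn^{1/4}$, the path survives to $t_0$ and is then within $n^{1/4}$ of $v_0$. By Brownian scaling, it then hits the segment with probability at least $c$.

The supermartingale property of $Z$, Itô's formula for $\tilde V$, and (11) now give

$$V\ge\tilde V+c\,n_+^{5/4}-Kn^2, \tag{12}$$

locally uniformly for $t<t_0$ and small $|n|$.

There is a point of the sheet $n=0$ with $t<t_0$ at which $V_{pp}>0$. Otherwise $V(\cdot,q_0)$ would be affine across the rectangle. The convex function $M(\cdot,q_0)$ lies below it and touches it at an interior point, so the two would coincide up to the side faces, contrary to proposition 1.

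Choose such a point $(\bar p,\bar q)$. The ratio $n_y/n_z=-\beta z/(\lambda y)$ varies with $t$, so we may take it irrational. Put $\bar W=-V_p(\bar p,\bar q)>0$ and $\bar x=(\bar W,\bar q)$. Near $\bar x$, define $\tilde J$ as the minimum of $\tilde V+pW$ over $p$ near $\bar p$. It is smooth by the implicit function theorem.

By convexity, the minimizers in (2) are also near $\bar p$. So $J=\tilde J$ where $n=0$, and (12) gives the first part of (9). Finally, $\tilde J_W=p$ and $\tilde J_{WW}=-1/\tilde V_{pp}$. Hence $\tilde\pi=\theta p\tilde V_{pp}/\sigma$ maximizes $L^\pi\tilde J$, and

$$L^{\tilde\pi}\tilde J-\delta\tilde J+u=\mathcal G\tilde V+u=O(n^2).$$

*(ii) The case $\theta=0$.* Now $\mathcal G=\partial_t-\delta$. On the part of $D$ where $n<0$, identity (10) holds in the sense of distributions for $F=V$, and $\omega\ge0$. Integrating in $t$ up to $t_*$ shows that $\omega\ge\kappa_1>0$ almost everywhere in that part, for $t$ near $t_0$.

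Let $-W_0$ be a subgradient of $M(\cdot,q_0)$ at $p_0$. Then $p_0$ minimizes both $M(\cdot,q_0)+pW_0$ and $V(\cdot,q_0)+pW_0$. Moreover, $V=M$ at every minimizer of the latter. These minimizers therefore form a compact interval strictly between the side faces. In particular, $W_0>0$.

Put $x_0=(W_0,q_0)$. For small $s>0$, formula (2) gives

$$J(W_0-s,q_0+s\gamma)\ge J(x_0),\qquad J(W_0+s,q_0-s\gamma)\ge J(x_0)+\kappa_1s .$$

The first inequality uses $V(p,q_0+s\gamma)-ps\ge M(p,q_0)$, and the second uses $\omega\ge\kappa_1$. Thus $J$ is not differentiable at $x_0$.

Use the coordinates $(m,t,n)$, where $m=We^{-r(t-t_0)}-W_0$. On the curve $m=n=0$, the quantity $e^{-\delta t}(V+pW)+\int^te^{-\delta t'}u\,dt'$ is independent of $t$ for each $v$. Its minimum over $v$ is interior, and hence global by convexity in $p$. So $J$ satisfies $(\partial_t-\delta)J+u=0$ along this curve.

Also, $J$ is differentiable in $W$, because it is both concave and semiconvex in $W$. Its subgradients at $x_0$ can therefore differ only in their $n$-components, and two of them do. So there are constants $j_1,j_2$ such that, at $t=t_0$,

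$$J\ge J(x_0)+j_1m+j_2n+cn_+-K(m^2+n^2).$$

Let $\tilde J$ solve $L^0\tilde J-\delta\tilde J+u=0$ with data $J(x_0)+j_1m+j_2n$ at $t=t_0$. Holding the bond and abstaining until $t_0$ gives (9) for $t<t_0$, with $J=\tilde J$ on the curve. Take $\bar x$ on the curve, with $t<t_0$ and $n_y/n_z$ irrational. ∎

**Proof of theorem 1.** Part (i) follows from (9), since $n$ is affine and increasing in $z$ and $J=\tilde J$ where $n=0$. Part (ii) was shown in the preceding proof.

For the last assertion, let $Y_1,Y_2$ be independent standard normal variables, and consider $E\,u_0(ye^{sY_1},ze^{sY_2})$. This function belongs to $\mathcal U$. It is a Gaussian convolution in $(\log y,\log z)$, and hence analytic. By the weighted bounds, it tends to $u_0$ in $C^1$ as $s\downarrow0$. ∎

## 4 Numerical Approach

### 4.1 The Scheme of HHZ

Let $D^\pm$ and $D^2$ denote the usual difference quotients with step $h$. The abstinence and consumption steps of the HHZ chain correspond to the operators

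$$L_h^\pi=\tfrac12\sigma^2\pi^2D_W^2+(rW+\mu\pi)D_W^+-r\pi D_W^--\lambda yD_y^--\beta zD_z^-,$$

$$\mathcal S_hF(x)=\lambda D_y^+F(W-h,y,z+h)+\beta D_z^+F(x)-D_W^-F(W,y,z+h).$$

HHZ work on a finite cube, and restrict $\pi/W$ to a grid of step $\Delta$ in $[0,\bar A]$. Their time step is $\Delta t\le h/(\lambda y+\beta z)$. At interior points, their equation (31) implies

$$J^h\ge e^{-\delta\Delta t}(J^h+\Delta t\,L_h^\pi J^h)+u\,\Delta t \tag{13}$$

for each permitted $\pi$.

To isolate the error due to the mesh, we also consider the *scheme without cutoffs*. Its value $J^h_\infty$ is that of the continuous-time chain on $h\mathbb Z_+^3$ with generators $L_h^\pi$, arbitrary bounded controls $\pi\ge0$, instantaneous consumption steps, and payoff $\Psi$ at $W=0$. The same rules apply on the faces $y=0$ and $z=0$. By dynamic programming, $J^h_\infty$ is the least nonnegative function that is at least $\Psi$ at $W=0$ and satisfies

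$$L_h^\pi F-\delta F+u\le0\ \ \text{for all }\pi\ge0,\qquad \mathcal S_hF\le0\qquad(W\ge h). \tag{14}$$

### 4.2 Local Schemes

The lower bounds use much less structure.

**Definition 1 (Local Scheme)** *A local scheme consists of grid functions $J^h$, control sets $\mathcal A_h(x)\ni0$, and generators $L_h^\pi$ of Markov chains on $h\mathbb Z^3$ whose jumps have length at most $\Lambda h$, for a fixed $\Lambda$. We require the following on each compact subset of $(0,\infty)^3$, for bounded $\pi\ge0$ and small $h$, with constants independent of $\theta\in[0,\theta_0]$:*

*(a) $|L_h^\pi F-L^\pi F|\le Kh\|F\|_{C^3}$ for $\pi\in\mathcal A_h(x)$ and smooth $F$;*

*(b) every such $\pi$ is within $K\sqrt h$ of $\mathcal A_h(x)$;*

*(c) $L_h^\pi J^h-\delta J^h+u\le Kh(1+|J^h|)$ for $\pi\in\mathcal A_h(x)$.*

No condition is placed on the consumption step or on the boundary values. The scheme without cutoffs is local. By (13), so is the original scheme of HHZ, provided that its cubes exhaust the octant, $\bar A\to\infty$, and $\Delta=O(\sqrt h)$.

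## 5 Rate of Convergence of the Numerical Scheme

### 5.1 Lower Bounds

**Theorem 2 (Lower Bounds)** *Let $r$, $\theta_0$, and $u\in\mathcal O$ be as in theorem 1, and consider any local scheme.*

*(i) For each $\theta\in(0,\theta_0]$, there are a closed ball $\mathcal B\subset(0,\infty)^3$ and $c>0$ such that, for all small $h$,*

$$\max_{\mathcal B\cap h\mathbb Z^3}|J^h-J|\ge c\,h^{5/8}.$$

*(ii) There are a closed ball $\mathcal B\subset(0,\infty)^3$ and $c>0$ such that, for all small $h$ and all $0\le\theta\le c\sqrt h$,*

$$\max_{\mathcal B\cap h\mathbb Z^3}|J^h-J|\ge c\,h^{1/2}.$$

**Proof.** For (i), apply proposition 2 with the given $\theta$. For (ii), apply it with $\theta=0$, and for now let $J$ denote the value at $\theta=0$. Part (ii) uses only the control $\pi=0$, and $L^0$ does not depend on $\theta$.

Let $\mathcal B$ be a small ball centered at $\bar x$, and let $\mathcal E$ be the maximum of $|J^h-J|$ over its grid points. We may assume $\mathcal E\le1$.

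Run the chain $x_s$ with the permitted control nearest to $\tilde\pi$, and call its generator $L_h$. Start at a grid point $x^h$ within $Kh$ of $\bar x$. Stop at $\varsigma$, the smaller of $1$ and the exit time from the ball of half the radius. Dynkin's formula for $|x-\bar x|^2$ gives $cP(\varsigma<1)\le Kh^2+KE\varsigma$. Hence $E\varsigma\ge c$.

The operator $L^\pi$ annihilates $n$ and $n^2$, and $L^0$ annihilates $m^2$. By condition (a),

$$|L_hn|+|L_hn^2|+|L_hm^2|\le Kh .$$

Therefore $E[n^2+m^2](x_{s\wedge\varsigma})\le Kh$. Moreover, $n(x_{s\wedge\varsigma})=Y_s+O(h)$ for $s\le1$, where $Y$ is a martingale started at zero. Its jumps are $O(h)$, and its predictable quadratic variation grows at the rate $L_hn^2-2nL_hn\le Kh$.

This rate is also at least $ch$. There are finitely many jump directions and $n_y/n_z$ is irrational at $\bar x$. So, if $\mathcal B$ is small enough, every jump that changes $y$ changes $n$ by at least $ch$. Such jumps occur at a total rate of at least $|L_hy|/(\Lambda h)\ge c/h$.

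Thus $EY_\varsigma^2\ge ch$, while Burkholder's inequality for martingales with bounded jumps gives $EY_\varsigma^4\le Kh^2$. By Hölder's inequality,

$$2E(Y_\varsigma)_+=E|Y_\varsigma|\ge\frac{(EY_\varsigma^2)^{3/2}}{(EY_\varsigma^4)^{1/2}}\ge c\sqrt h .$$

Jensen's inequality then gives $E\,n_+^\nu(x_\varsigma)\ge ch^{\nu/2}$ for small $h$.

Since $L^\pi\tilde J$ is quadratic in $\pi$, replacing its maximizer by the nearest permitted control costs $O(h)$. In (ii) no replacement is needed. Conditions (a) and (c), together with (9), give

$$(L_h-\delta)(J^h-\tilde J)\le K(h+n^2).$$

Dynkin's formula yields

$$(J^h-\tilde J)(x^h)\ge E\big[e^{-\delta\varsigma}(J^h-\tilde J)(x_\varsigma)\big]-Kh .$$

The left side is at most $\mathcal E+Kh$, because $J$ and $\tilde J$ are locally Lipschitz and agree at $\bar x$. By (9), the right side is at least $-\mathcal E+ch^{\nu/2}-Kh$. Hence $\mathcal E\ge ch^{\nu/2}$ for small $h$.

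With $\nu=5/4$, this is (i). With $\nu=1$, it bounds from below the distance between $J^h$ and the value at $\theta=0$. By lemma 1, that value is within $K\theta$ of the true one, and (ii) follows. ∎

### 5.2 The Upper Bound

**Theorem 3 (Upper Bound)** *Let $u\ge0$ be bounded, Lipschitz, and increasing and concave in each variable. For small $h$, at all grid points with $W>0$,*

$$|J^h_\infty-J|\le K\sqrt h\,\Big(\frac1W+\log(2+W)\Big).$$

*The constant depends only on $\lambda,\beta,\delta,\sigma$ and on upper bounds for $\mu$, $\sup u$, and the Lipschitz constant of $u$.*

**Proof.** *Slope bounds.* Let $F$ be either $J$ or the multilinear interpolation of $J^h_\infty$. We claim that $F$ is bounded, increasing, concave in $W$, and satisfies

$$WF_W+(1+y+W)F_y+(1+z+W)F_z\le K\qquad(z\ge h). \tag{15}$$

Both values lie between $0$ and $\sup u/\delta$. Concavity in $W$ follows from the proof of lemma 1 for $J$, and from letting $\pi\to\infty$ in (14) for $J^h_\infty$. With boundedness, it gives $0\le F_W\le K/W$.

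Concavity of $u$ in $y$ gives $0\le(1+y)u_y\le K$. Since $y_s\ge ye^{-\lambda s}$, using the same plan from two initial points gives the same bound for $J_y$.

For the chain, regard $y/h$ as a number of particles, each dying at rate $\lambda$. Couple two chains that differ by one particle and use the same controls. Let $i_s$ count the common particles. While the extra particle lives, it adds between $0$ and $K\min\{h,1/(i_s+1)\}$ to $u$ and to $\Psi$. The process $1_{\{\text{alive}\}}/(i_s+1)$ is a supermartingale, as consumption only increases $i_s$. Hence $0\le(1+y)D_y^+J^h_\infty\le K$.

The same arguments apply to $z$. The gradient constraint bounds the slopes in $y$ and $z$ by $K/W$, which completes (15).

*Smoothing.* Fix a smooth probability density $\varrho$ supported in $[1,2]^3$, and put

$$G(x)=\int F(x+\sqrt h\,x')\varrho(x')\,dx',\qquad \bar G(x)=\int_{-h}^hG(W+s,y,z)\frac{h-|s|}{h^2}\,ds .$$

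These are increasing and concave in $W$, and are within $K\sqrt h(1+1/W)$ of $F$. By (15), on the closed octant and within distance $3h$ of it,

$$(W+\sqrt h)G_W+(1+y+W)G_y+(1+z+W)G_z\le K. \tag{16}$$

The same bound holds with each first derivative replaced by $\sqrt h$ times the norm of its gradient.

Put $\Theta=-D_W^2G\ge0$. Then

$$\bar G_{WW}=-\Theta,\qquad D_W^+G\le\bar G_W\le D_W^-G=D_W^+G+h\Theta .$$

By (16), the terms of $L^\pi\bar G-\delta\bar G$ and $L_h^\pi G-\delta G$ that do not contain $\pi$ differ by $O(\sqrt h)$. For $\pi\ge0$, the terms that contain $\pi$ are larger in the first expression, by at most $\mu\pi h\Theta$.

For the reverse comparison, use $\pi'=(\pi-\mu h/\sigma^2)_+$ in the discrete operator. We have $\frac12\sigma^2\pi'^2+\mu h\pi'\le\frac12\sigma^2\pi^2$, so the loss is at most $Kh\bar G_W\le K\sqrt h$. Negative values of $\pi$ do not increase $L^\pi\bar G$. Consequently,

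$$\Big|\sup_\pi(L^\pi\bar G-\delta\bar G)-\sup_{\pi\ge0}(L_h^\pi G-\delta G)\Big|\le K\sqrt h. \tag{17}$$

Let $\psi=K'+\log(1+W)$. Both $L^\pi\psi$ and $L_h^\pi\psi$ are at most $r+\theta^2/2$. For large $K'$, it follows that $(L^\pi-\delta)\psi$ and $(L_h^\pi-\delta)\psi$ are at most $-1$. Also, $\mathcal S\psi$ and $\mathcal S_h\psi$ are at most $-1/(1+W)$.

*The bound on $J^h_\infty-J$.* Take $F=J$. By dynamic programming, $L^\pi J-\delta J+u\le0$ for each constant $\pi$, and $\mathcal SJ\le0$, in the sense of distributions. Average these inequalities over translates.

Translation in $W$ changes the term $rWJ_W$ with a favorable sign. Translations in $y$ and $z$ cost $O(\sqrt h)$, by (15) and the Lipschitz bound on $u$. The coefficients that contain $\pi$ are constant. Hence

$$\sup_\pi L^\pi\bar G-\delta\bar G+u\le K\sqrt h,\qquad \mathcal SG\le0 .$$

Since $D_W^-G$ is an average of $G_W\ge\lambda G_y+\beta G_z$, the derivative bounds give $\mathcal S_hG\le K\sqrt h/(1+W)$. By (17), the function $G+K\sqrt h\,\psi$ satisfies (14) for large $K$. It is at least $\Psi$ at $W=0$, so it dominates $J^h_\infty$.

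*The bound on $J-J^h_\infty$.* Take $F$ to be the interpolation of $J^h_\infty$. Interpolation and convolution commute with difference quotients. The same averaging, applied to (14), gives

$$\sup_{\pi\ge0}L_h^\pi G-\delta G+u\le K\sqrt h,\qquad \mathcal S_hG\le0,$$

on the closed octant and within distance $h$ of it. Since $\bar G_W(x)$ is the average of $D_W^-G(W+s,y,z)$ over $s\in[0,h]$, we get $\mathcal S\bar G\le K\sqrt h/(1+W)$.

By (17), $\bar G+K\sqrt h\,\psi$ is a nonnegative classical supersolution of Bellman's equation on the closed octant. By Itô's formula, it dominates $J$. ∎

**Corollary 1** *Let $r$, $\theta_0$, and $u\in\mathcal O$ be as in theorem 1; $u$ may be real analytic. There is a closed ball $\mathcal B\subset(0,\infty)^3$ such that, for small $h$,*

$$c\sqrt h\le\sup_{0<\theta\le\theta_0}\ \max_{\mathcal B\cap h\mathbb Z^3}|J^h_\infty-J|\le K\sqrt h .$$

**Proof.** Combine theorem 2(ii) and theorem 3. ∎

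## 6 Concluding Remarks

Under the assumptions of HHZ, no smoothness condition on the felicity gives a twice differentiable value function, or a rate of convergence better than $h^{5/8}$. Their scheme without cutoffs converges at rate $h^{1/2}$ for bounded Lipschitz felicities, and this exponent is optimal among estimates that are uniform in the risk premium. The lower bounds are unaffected by the choice of boundary conditions or of the consumption step, and they persist under small perturbations of the felicity.

The examples rely on the difference between separate and joint concavity. If $u\in\mathcal U$ is jointly concave, then $J$ is concave as well as semiconvex, and hence locally $C^{1,1}$. The singularity of theorem 1 cannot occur in that case.

Two questions remain. For a fixed positive risk premium, we have placed the worst-case exponent over $\mathcal U$ between $1/2$ and $5/8$, but have not determined it. Also, theorem 3 measures only the error due to the mesh. It does not quantify the effect of truncating the state space or the set of portfolios.
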